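# Coarse-to-fine retrieval in a Hebbian network storing hierarchical patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study retrieval in a fully connected Hebbian network that stores extensively many clusters of patterns, each generated on a tree of arbitrary fixed depth. The neurons are analog or stochastic binary, are updated synchronously, and have a smooth, odd, increasing mean response. In the thermodynamic limit we prove that, at every loading rate, the overlaps within the cued cluster stay ordered by tree distance from the cued memory. If the cue overlap $\varepsilon$ and the loading rate $\alpha$ are both small, each distinction in the hierarchy can appear only after the preceding coarser one, with a delay at least of order $\log(1/(\varepsilon+\alpha))$. This holds for all correlation strengths. For a sigmoidal response and a load polynomially small in $\varepsilon$, we determine the latencies up to a bounded error along any nondegenerate chain of mixed states. For $\tanh$ neurons of gain in $(1,1.1]$ and sufficiently weak correlations, every tree has a complete chain: the network visits the mixed state of each ancestor in turn and then retrieves the memory.

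## I. Introduction

A distributed code can express a taxonomy of memories through the overlaps between their patterns. A Hebbian network that stores such patterns also acquires mixed states, which overlap equally with several memories and can be read as concepts [1,2].

Sugase et al. [3] found that face-responsive neurons in the temporal cortex signal the category of a stimulus first and its identity later. Toya, Fukushima, Kabashima and Okada [4] proposed that a Hebbian network does this by itself. In their simulations the state approached a mixed state before turning toward one memory. The proposal was developed numerically in [5]. Recently, Callegaris and Kabashima [6] derived dynamical mean-field equations for the model by the generating-functional method and solved them numerically. They also observed that the first update amplifies the common overlap of a cluster more than the differences within it.

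Earlier hierarchical memories are treated in [7,8]. Rigorous results are available on mixed states of independent patterns [9] and on other hierarchical architectures [10]. Staged differentiation of a hierarchy is also known for learning in linear networks, where the modes decouple [11]. We know of no proof of coarse-to-fine retrieval in the nonlinear Hebbian network. There are two obstacles. The linear argument ends when the first overlap becomes macroscopic, and the fine signals can be much smaller than the cross-talk noise.

The aim of this paper is to prove that the order is forced by the tree and by the monotonicity of the neurons. We assume a smooth increasing response throughout. First, we show that the overlaps stay ordered at every load (Theorem 1). Next, we show that for a weak cue and a small load, with no relation assumed between the two, fine information always lags behind coarse information (Theorem 2). For a load polynomially small in the cue, we compute the latencies along a nondegenerate chain of mixed states (Theorem 3). For the two-stage hierarchy of [4] this gives an explicit latency ratio. Finally, we show that for weak correlations and gain slightly above threshold the descent runs through all levels of any tree (Theorem 4).

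The main tool is a reflection of sibling subtrees. It uses duplicate variables as in Lebowitz [12] and Messager and Miracle-Solé [13]. A cavity argument [14] carries it to extensive load.

## II. Model

Fix a rooted tree of depth $d\ge1$ in which each vertex at level $k-1$ has $s_k\ge2$ children, and fix $b_1,\dots,b_d\in(0,1)$. The root receives a fair sign. A vertex at level $k$ independently agrees with its parent with probability $(1+b_k)/2$. Let $\xi\in\{\pm1\}^n$ be the signs of the $n$ leaves.

Each neuron $i\le N$ carries $p=\lceil\alpha N\rceil$ copies $\sigma_i=(\xi_i^1,\dots,\xi_i^p)$ of $\xi$, one for each cluster. All copies are independent, and $\alpha>0$. The couplings and fields are
$$J_{ij}=\frac{\sigma_i\cdot\sigma_j}{N}\quad(i\ne j),\qquad J_{ii}=0,\qquad h_i^t=\sum_jJ_{ij}x_j^t .$$
Only the leaves are stored. For $d=1$ these are the couplings of Model 1 of [4].

The response $F:\mathbb R\to[-1,1]$ is odd and $C^2$, with $F'>0$ and with $F',F''$ bounded. *Analog* neurons obey $x_i^{t+1}=F(h_i^t)$. *Binary* neurons independently choose $x_i^{t+1}=\pm1$ with mean $F(h_i^t)$. All statements cover both types unless we say otherwise.

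The target is a leaf $*$ of the first cluster. With probability $\varepsilon$ the initial state $x_i^0$ copies the target bit $\xi^1_{i,*}$, and otherwise it is a fair sign, independently over $i$. The vector of all overlaps is $M^t=N^{-1}\sum_i\sigma_ix_i^t$. Its first block is $m^t\in\mathbb R^n$.

Let $T_k$ be the set of leaves below the level-$k$ ancestor of $*$, and let $n_k=|T_k|$. Put $S_k=T_k\setminus T_{k+1}$ for $k<d$ and $S_d=\{*\}$. The *contrasts* of a vector $m$ are
$$c_0(m)=\operatorname{mean}_{T_0}m,\qquad c_k(m)=\operatorname{mean}_{T_k}m-\operatorname{mean}_{S_{k-1}}m\quad(k\ge1).$$
Thus $c_k$ measures how well the level-$k$ ancestor is distinguished from its siblings. For a small threshold $\theta>0$, the *latency* of level $k$ is
$$\tau_k=\inf\{t:\ c_k(m^t)\ge\theta\}.$$

Put $e_0=\mathbf 1$ and $e_k=\mathbf 1_{T_k}-s_k^{-1}\mathbf 1_{T_{k-1}}$. These vectors are orthogonal. The space $V_k=\operatorname{span}(e_0,\dots,e_k)$ consists of the vectors invariant under all tree automorphisms that fix the level-$k$ ancestor. We set $V_{-1}=\{0\}$. Every $m\in V_d$ equals $\sum_kc_k(m)e_k$. Let $P_k$ be the orthogonal projection on $V_k$, and let
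$$y_k(m)=|m-P_{k-1}m|.$$
The cone of correctly ordered overlaps is
$$\mathcal K=\{m:\ m_\mu\ge m_\nu\ge0\text{ whenever }\mu\in S_k,\ \nu\in S_l,\ k\ge l\}\subset V_d .$$

Let $B=\mathbb E\,\xi\xi^{\mathsf T}$. Two leaves whose last common ancestor is at level $l$ have correlation $r_l=\prod_{j>l}b_j^2$. With $r_{-1}=0$, we have $Be_k=\lambda_ke_k$, where
$$\lambda_k=\sum_{l\ge k}n_l(r_l-r_{l-1}),\qquad \|B\|=\lambda_0>\dots>\lambda_d>\lambda_{d+1}:=0 .$$

"With high probability" means with probability tending to one as $N\to\infty$, all other parameters being fixed.

## III. A reflection principle

The signs on the tree form a zero-field ferromagnetic Ising model with couplings $\operatorname{artanh}b_k$. We use the FKG inequality [15]: two increasing functions of ferromagnetic Ising spins have nonnegative covariance.

Fix $k\ge1$. Let $\pi$ exchange the subtree rooted at the level-$k$ ancestor of $*$ with a sibling subtree. For every vertex $v$ of the first subtree, including its internal vertices, put
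$$z_v=\tfrac12(\xi_v+\xi_{\pi v}),\qquad q_v=\tfrac12(\xi_v-\xi_{\pi v}).$$
Let $\mathcal F_k$ be generated by all the $z_v$ and all signs outside the two subtrees. The two edges to the common parent involve only $z$. Every other pair of corresponding edges contributes
$$\xi_v\xi_{v'}+\xi_{\pi v}\xi_{\pi v'}=2z_vz_{v'}+2q_vq_{v'} .$$
Hence, **given $\mathcal F_k$, the variables $q_v$ on $\{z_v=0\}$ form a zero-field ferromagnetic Ising model**. The other $q_v$ vanish.

**Lemma 1.** *Let $\Phi(\xi)$ be a nondecreasing function of $\xi_*$ and of finitely many fields $\xi\cdot m^{(j)}$ with $m^{(j)}\in\mathcal K$. Then $\mathbb E[\xi\,\Phi(\xi)]\in\mathcal K$.*

*Proof.* By symmetry the vector is constant on each $S_k$. It is nonnegative by FKG, since $\Phi$ is increasing in $\xi$. Given $\mathcal F_k$,
$$\xi_*=z_*+q_*,\qquad \xi\cdot m^{(j)}=\text{const}+\sum_{\nu\in T_k}q_\nu\big(m^{(j)}_\nu-m^{(j)}_{\pi\nu}\big).$$
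The coefficients are nonnegative, so $\Phi$ is increasing in $q$. Each $q_\nu$ has conditional mean zero, so FKG gives $\mathbb E[(\xi_\nu-\xi_{\pi\nu})\Phi]\ge0$. Take $\nu\in S_k$, for which $\pi\nu\in S_{k-1}$. ∎

Let $f$ be odd and $C^2$, with $f',f''$ bounded and $f'\ge\kappa>0$ on $[-2n,2n]$. Define a map and its Jacobian by
$$\Psi_f(m)=\mathbb E[\xi f(\xi\cdot m)],\qquad H(m)=\mathbb E[f'(\xi\cdot m)\,\xi\xi^{\mathsf T}].$$
By symmetry, $\Psi_f$ preserves each $V_k$. The next lemma shows that, among the distinctions not yet made, a coarser one always grows faster, even in a saturated state.

**Lemma 2.** *Let $m\in V_{k-1}$ have entries in $[-2,2]$. For $k\le j\le d$ we have $H(m)e_j=\Lambda_j(m)e_j$, and, with $\Lambda_{d+1}=0$,*
$$\Lambda_j(m)-\Lambda_{j+1}(m)\ge\kappa(\lambda_j-\lambda_{j+1}).$$

*Proof.* For $k=0$ we have $H=f'(0)B$. Let $k\ge1$. The matrix $H(m)$ is invariant under the automorphisms of the subtree carrying $T_{k-1}$. A row indexed outside $T_{k-1}$ is therefore constant on $T_{k-1}$. For $\mu,\nu\in T_{k-1}$, the entry is a number $H_l$ depending only on the level $l$ of their last common ancestor. Consequently $e_j$ is an eigenvector, with
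$$\Lambda_j=\sum_{l\ge j}n_l(H_l-H_{l-1}).$$

Use the reflection at level $j$. Choose $\mu,\nu\in T_j$ whose last common ancestor is at level $j$, with $\mu=\nu$ if $j=d$. Then
$$H_j-H_{j-1}=2\,\mathbb E[f'(\xi\cdot m)\,q_\mu q_\nu].$$
The field $\xi\cdot m$ is $\mathcal F_j$-measurable, and $\mathbb E[q_\mu q_\nu\mid\mathcal F_j]\ge0$ by FKG. The right side is thus at least $2\kappa\,\mathbb E q_\mu q_\nu=\kappa(r_j-r_{j-1})$. ∎

**Lemma 3.** *Let $m\in\mathcal K$ have entries at most $2$. Let primes denote values at $\Psi_f(m)$, and evaluate $\Lambda_k,\Lambda_{k+1}$ at $P_{k-1}m$. Then*
$$y_{k+1}\le y_k\le nc_k,\qquad c_k'=(\Lambda_k+O(c_k))\,c_k,\qquad y'_{k+1}\le(\Lambda_{k+1}+O(c_k))\,y_{k+1}.$$
*The implied constants depend only on $n$ and $\sup|f''|$.*

*Proof.* Subtract from $m$ its value on $S_{k-1}$, or nothing if $k=0$. The result is nonnegative on $T_k$, with sum $n_kc_k$. This gives the first estimate. Taylor's formula gives
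$$\Psi_f(m)=\Psi_f(P_{k-1}m)+\sum_{j\ge k}\Lambda_jc_je_j+O(y_k^2).$$
The first term lies in $V_{k-1}$, which proves the second estimate.

Finally, $\Psi_f(P_km)\in V_k$, so $y'_{k+1}\le|\Psi_f(m)-\Psi_f(P_km)|$. On the segment from $P_km$ to $m$, the Jacobian is $H(P_{k-1}m)+O(y_k)$. Lemma 2 gives the third estimate. ∎

Two further lemmas connect these facts with the network. They are proved in Appendix A.

In the first, neuron $i$ may use at time $t$ its own random nondecreasing output function $F_i^t$. These functions take values in $[-1,1]$ and have uniformly bounded first and second derivatives. The sequences $(F_i^t)_t$ are independent and identically distributed over $i$, and independent of the patterns and the cue. A tilde denotes the network with neuron 1 deleted.

**Lemma 4.** *For such analog neurons, every $\alpha>0$ and every fixed $t$, we have in probability $m^t-\tilde m^t\to0$ and*
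$$h_1^t=\sigma_1\cdot\tilde M^t+\sum_{t'<t}\Gamma_{tt'}x_1^{t'}+o(1).$$
*The coefficients $\Gamma_{tt'}$ are nonnegative, are bounded with high probability, and depend only on the network without neuron 1.*

Let $\hat\Psi(M)=\mathbb E[\sigma F(\sigma\cdot M)]$, where $\sigma$ has the law of $\sigma_i$.

**Lemma 5.** *There are constants $R,C$, depending only on the tree and $F$, with the following property. Let $\alpha\le1$ and $\zeta=C\sqrt{\alpha\log(2/\alpha)}$. With high probability, up to any fixed time,*
$$|M^t|\le R,\qquad|M^0-(\varepsilon B\mathbf 1_{\{*\}},0)|\le\zeta,\qquad|M^{t+1}-\hat\Psi(M^t)|\le\zeta .$$
*For analog neurons this holds at all times simultaneously.*

## IV. Results

First, we show that the ordering of the overlaps survives any amount of cross-talk.

**Theorem 1.** *For every $\alpha>0$, every $\varepsilon\in[0,1]$ and every $t$, we have $\operatorname{dist}(m^t,\mathcal K)\to0$ in probability.*

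*Proof.* Consider the analog neurons of Lemma 4, and use induction on $t$. For $t'<t$, let $\hat m^{t'}$ be the point of $\mathcal K$ nearest to $\tilde m^{t'}$. In the formula of Lemma 4, replace the first block of $\tilde M^{t'}$ by $\hat m^{t'}$ and drop the error. Iterating this single-neuron recursion from $x_1^0$ gives a variable $\Phi$ with $x_1^t-\Phi\to0$ in probability.

Condition on all the independent random data except $\xi=\xi_1^1$. The cue $x_1^0$ is then either $\xi_*$ or a constant. Since $\Gamma\ge0$ and the output functions are nondecreasing, $\Phi$ is a nondecreasing function of $\xi_*$ and the fields $\xi\cdot\hat m^{t'}$. Lemma 1 applies.

Let $\omega\cdot m\ge0$ be one of the finitely many inequalities defining $\mathcal K$. Put $Y=\omega\cdot m^t$ and $Y_-=\max(-Y,0)$. By exchangeability of the neurons,
$$-\mathbb E Y_-^2=\mathbb E[(\omega\cdot\xi)\,x_1^t\,Y_-]=\mathbb E[(\omega\cdot\xi)\,\Phi\,\tilde Y_-]+o(1)\ge-o(1).$$
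Thus $Y_-\to0$, which completes the induction.

A binary neuron can be written as $x=\operatorname{sgn}(F(h)-\upsilon)$, with a fresh variable $\upsilon$ uniform on $[-1,1]$. Replace $\operatorname{sgn}$ by a smooth nondecreasing function that agrees with it outside $[-\delta,\delta]$. The resulting network has just been treated.

Run both networks with the same data, and let $\Delta_t$ be the expected mean square difference of their states. Given their fields $h,h'$ at a neuron, the outputs differ with probability at most $\frac12|F(h)-F(h')|+\delta$. The norm $\|J\|$ is bounded with high probability (Appendix A). Hence $\Delta_0=0$ and
$$\Delta_{t+1}\le C(\sqrt{\Delta_t}+\delta)+o(1).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

Next, we prove the coarse-to-fine law. It needs no assumption on the strength of the correlations or on the fixed points of the dynamics.

**Theorem 2.** *For every sufficiently small $\theta$ there are $\gamma,\delta_0>0$, depending only on $\theta$, $F$ and the numbers $s_k,b_k$, such that the following holds. If $\varepsilon+\alpha\le\delta_0$, then for every $t_{\max}$, with high probability,*
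$$\tau_{k+1}\ \ge\ \min\Big\{t_{\max},\ \tau_k+\gamma\log\frac1{\varepsilon+\alpha}\Big\}\qquad(0\le k<d).$$

*Proof.* The first block of $\hat\Psi(M^t)$ is $\Psi_{f_t}(m^t)$, where $f_t(h)=\mathbb E F(h+Z_t)$ and $Z_t$ is the contribution of the other clusters to $\sigma\cdot M^t$. Here $M^t$ is held fixed. The variable $Z_t$ is symmetric and has variance at most $\lambda_0R^2$. By Chebyshev's inequality, the functions $f_t$ satisfy the hypotheses of Lemmas 2 and 3 with uniform constants.

By Theorem 1, for $t\le t_{\max}$ we may replace $m^t$ by its nearest point in $\mathcal K$, at a cost $o(1)$. Lemma 5 then gives
$$m^{t+1}=\Psi_{f_t}(m^t)+O(\zeta).$$
If $\theta$ is small, Lemmas 2 and 3 provide constants $L\ge2$ and $\rho<1$ such that, for $t<\tau_k$,
$$c_k^{t+1}=A_tc_k^t+O(\zeta),\qquad y_{k+1}^{t+1}\le\rho A_t\,y_{k+1}^t+O(\zeta),\qquad L^{-1}\le A_t\le L. \tag{1}$$
At all times we also have $y_{k+1}^{t+1}\le Ly_{k+1}^t+O(\zeta)$.

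We look back $w$ steps from a time $t\le\min(\tau_k,t_{\max})$. Suppose first that $t\ge w$, and put $\Pi=A_{t-w}\cdots A_{t-1}$. Then
$$\Pi\,c_k^{t-w}\le c_k^t+C\zeta L^w,\qquad y_{k+1}^t\le\rho^w\,\Pi\,y_{k+1}^{t-w}+C\zeta L^w .$$
In the cone, $y_{k+1}^{t-w}\le nc_k^{t-w}$, even when both are much smaller than $\zeta$. Since $c_k^t\le2$, we obtain
$$y_{k+1}^t\le C\rho^w+C(\varepsilon+\zeta)L^w .$$
For $t<w$ the same bound follows from $y^0_{k+1}\le C(\varepsilon+\zeta)$.

Let $\delta=\varepsilon+\alpha$, so that $\varepsilon+\zeta\le C\delta^{1/3}$. Choose $w=\lceil\log(1/\delta)/(6\log L)\rceil$. For some $\gamma_1\in(0,1/6]$ we conclude that
$$y_{k+1}^t\le C\,\delta^{\gamma_1}L^{\max(t-\tau_k,\,0)}\qquad(t\le t_{\max}). \tag{2}$$
Since $c_{k+1}\le Cy_{k+1}$, the theorem follows with $\gamma=\gamma_1/(2\log L)$. ∎

We now compute the latencies. For the rest of this section, assume that $F$ is concave on $[0,\infty)$ and that $F'(0)\lambda_0>1$. Write $\Psi=\Psi_F$, define $H$ and $\Lambda_j$ with $f=F$, and put $\eta^{-1}=0$.

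We call $\eta^0,\dots,\eta^K$, with $K\le d$, a *chain* if the following hold for $0\le k\le K$.

1. The point $\eta^k\in V_k\cap\mathcal K$ is fixed by $\Psi$, and $H(\eta^k)$ has norm less than one on $V_k$.
2. $\Lambda_k(\eta^{k-1})>1$.
3. Every two-sided orbit in $V_k\cap\mathcal K$ that is not contained in $V_{k-1}$ and tends to $\eta^{k-1}$ as $t\to-\infty$ tends to $\eta^k$ as $t\to\infty$.

If $K<d$, we also require $\Lambda_{K+1}(\eta^K)\ne1$.

Conditions 1–3 can always be met for $k=0$. Indeed, with $S=\sum_\nu\xi_\nu$, the map $\Psi$ acts on $V_0$ by $a\mapsto\mathbb E[SF(aS)]/n$. On $a\ge0$ this is increasing, concave and bounded, with initial slope $F'(0)\lambda_0>1$. Its unique positive fixed point has slope less than one and attracts all $a>0$. This gives the symmetric mixed state $\eta^0=a\mathbf 1$.

Put $u_{-1}=0$ and define $u_0,u_1,\dots$ by
$$\sum_{j=0}^k(u_j-u_{j-1})\log\Lambda_k(\eta^{j-1})=1. \tag{3}$$
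We use (3) for $k\le K$, and also for $k=K+1$ if $K<d$ and $\Lambda_{K+1}(\eta^K)>1$. Otherwise we put $u_{K+1}=\infty$. Subtracting consecutive equations and using Lemma 2 shows that the $u_k$ increase strictly.

**Theorem 3.** *Fix a chain, a sufficiently small $\theta$, a horizon $U>0$ and an exponent $\chi>2U/u_0$. Put $\ell=\log(1/\varepsilon)$. There is a constant $C$ such that, for all small $\varepsilon>0$ and all $0<\alpha\le\varepsilon^\chi$, with high probability*
$$|\min(\tau_k,U\ell)-\min(u_k,U)\,\ell|\le C\qquad(0\le k\le\min(K+1,d)).$$
*If $k\le K$ and $u_k<u<\min(u_{k+1},U)$, then with high probability $M^{\lfloor u\ell\rfloor}$ is within a distance of $(\eta^k,0)$ that tends to zero with $\varepsilon$.*

*Proof.* We first treat the orbit $\bar m^t$ of $\Psi$ that starts from $\varepsilon B\mathbf 1_{\{*\}}$. Call its latencies $\bar\tau_k$, with $\bar\tau_{-1}=0$. It lies in $\mathcal K$ by Lemma 1, and its initial contrasts are $\varepsilon\lambda_j/n_j$. Estimates (1) and (2) hold for it at all times, with $\zeta=0$ and $\delta=\varepsilon$. It is enough to prove the assertions along a subsequence of any given sequence $\varepsilon\to0$.

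Suppose that the orbit shifted by $\bar\tau_k$ converges to an orbit tending to $\eta^k$. This is true for $k=-1$. Suppose also that $k<d$ and $\Lambda_{k+1}(\eta^k)>1$. Near $\eta^k$, condition 1 and Lemma 3 give some $\rho<1$ with
$$|P_k\bar m^{t+1}-\eta^k|\le\rho\,|P_k\bar m^t-\eta^k|+Cc_{k+1}^t,\qquad c_{k+1}^{t+1}\ge\rho^{-1}c_{k+1}^t. \tag{4}$$

The orbit comes within $\theta$ of $\eta^k$ a bounded time after $\bar\tau_k$. This happens before $\bar\tau_{k+1}$, by (2), or trivially when $k=-1$. For small $\theta$, (4) keeps the orbit in its region of validity until $\bar\tau_{k+1}$. That time is finite, because $c_{k+1}>0$ by (1). Summing (4) gives
$$|\bar m^t-\eta^k|\le C\big(\rho^{\,t-\bar\tau_k}+\rho^{\,\bar\tau_{k+1}-t}\big)\qquad(\bar\tau_k\le t\le\bar\tau_{k+1}). \tag{5}$$

Pass to a subsequence along which the orbit shifted by $\bar\tau_{k+1}$ converges. The limit is a two-sided orbit in $\mathcal K$. It lies in $V_{k+1}$ by (2), has $c_{k+1}\ge\theta$ at time zero, and tends backward to $\eta^k$ by (5). If $k<K$, it tends forward to $\eta^{k+1}$ by condition 3, and the induction continues.

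If $u_{K+1}=\infty$, then $\eta^K$ is attracting in all of $V_d$ by Lemma 2. The orbit then stays near it, and no further threshold is reached.

Let $j>k$ and $\bar\tau_k\le t<\bar\tau_{k+1}$. Lemma 3 and (1) give
$$\log(c_j^{t+1}/c_j^t)=\log\Lambda_j(\eta^k)+O(|\bar m^t-\eta^k|).$$
By (5) the errors have a bounded sum. Whenever $u_j<\infty$, it follows that
$$\sum_{k=0}^j(\bar\tau_k-\bar\tau_{k-1})\log\Lambda_j(\eta^{k-1})=\ell+O(1).$$
Comparison with (3) gives $\bar\tau_j=u_j\ell+O(1)$.

We return to the network. We have $\hat\Psi(m,0)=(\Psi(m),0)$, and $\hat\Psi$ has Lipschitz constant $F'(0)\lambda_0=e^{1/u_0}$. By Lemma 5,
$$\max_{t\le U\ell}|M^t-(\bar m^t,0)|\le C\zeta\,\varepsilon^{-U/u_0}.$$
The right side tends to zero with $\varepsilon$. Up to time $U\ell$, the latency $\tau_k$ therefore lies between the latencies of $\bar m$ for the thresholds $\theta/2$ and $2\theta$. Both assertions follow. ∎

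For the two-stage hierarchy, the chain with $K=0$ already determines both latencies.

**Corollary.** *Let $d=1$, with any $s\ge2$ and $b\in(0,1)$, and let $F$ be as in Theorem 3. With $\eta^0=a\mathbf 1$, put*
$$\Lambda=\mathbb E[F'(aS)(1-\xi_1\xi_2)].$$
*In the regime of Theorem 3, if $\Lambda<1$, the network reaches the mixed state and remains there up to the horizon $U>u_0$. If $\Lambda>1$ and $U>u_1$, fine information does arrive, and as $N\to\infty$ and then $\varepsilon\to0$,*
$$\frac{\tau_1}{\tau_0}\longrightarrow1+\frac{1}{\log\Lambda}\,\log\frac{1+(s-1)b^2}{1-b^2}. \tag{6}$$

Finally, we show that the full descent occurs on every tree. The proof is in Appendix B.

**Theorem 4.** *Let $F(h)=\tanh\beta h$ with $1<\beta\le1.1$. Fix any $d$, any $s_1,\dots,s_d$ and any $\chi>2$. If $b_d$ is sufficiently small, then for all $b_1,\dots,b_{d-1}$ there is a chain with $K=d$ and $2u_d/u_0<\chi$. As $b_d\to0$, we have $\eta^k\to a_k\mathbf 1_{T_k}$ with $a_k>0$.*

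*Thus Theorem 3 applies for $\alpha\le\varepsilon^\chi$ with some $U>u_d$, and the network visits the mixed state of every ancestor in turn. For analog neurons, with high probability and at all times after $U\ell$, the sign of $x_i^t$ equals the target bit outside a fraction of neurons that tends to zero with $\varepsilon$.*

## V. Discussion

The order of retrieval comes from two positivity properties. The differences between sibling subtrees are ferromagnetically coupled, so a coarse difference always grows faster than the finer ones inside it (Lemma 2). The feedback of a neuron on itself through the other patterns is nonnegative, so cross-talk cannot produce a fine difference without the coarse one (Theorem 1). No layered architecture or special learning rule is needed.

In Theorem 4 the overlap with a relative of the target first rises, while the network occupies the mixed states that contain this relative, and later falls. This is the approach and departure seen in [4], here repeated at every level. If cue overlap is identified with stimulus strength, Eq. (6) suggests a test. As the stimulus weakens, the global and fine latencies should both grow logarithmically, with a fixed ratio of slopes.

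The results have limits. Theorem 2 does not assert that fine information arrives, and the Corollary shows that it need not. We have not optimized the gain window in Theorem 4. Our theorems cover binary neurons at every positive temperature, but not the exact sign neurons simulated in [4]. For those, Theorem 2 fails as stated: if $d=1$, $s=2$ and $\alpha\ll\varepsilon^2$, a single update retrieves the target.

## Appendix A

Let $X$ be the matrix with rows $\sigma_i$. The blocks of a row are independent, centered and bounded, so $\mathbb Ee^{\omega\cdot\sigma}\le e^{n|\omega|^2/2}$. The standard bound for matrices with independent sub-Gaussian rows [16] gives $\|X\|\le R\sqrt N$ with high probability. Here $R$ depends only on $n$ and $\max(\alpha,1)$.

*Proof of Lemma 4.* All error terms are in probability. Let $\hat B=B\oplus\dots\oplus B$ and $G_l=X\hat B^lX^{\mathsf T}/N$ for $l\ge0$. Let $J_l$ be the off-diagonal part of $G_l$, so that $J_0=J$. These matrices have bounded norm with high probability.

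Put $D^t=\operatorname{diag}((F_i^t)'(h_i^t))$. A *word* is a finite product of the matrices $J_l$, $D^t$ and $\operatorname{diag}G_l$. Its *length* is the number of factors $J_l$. All its diagonal factors are nonnegative.

Let $v_l=\tilde X\hat B^l\sigma_1/N$ be the first column of $J_l$ without its first entry. On the indices $i\ne1$,
$$x^{t+1}-\tilde x^{t+1}=\bar D^t\big[\tilde J(x^t-\tilde x^t)+v_0x_1^t\big], \tag{A1}$$
where $\bar D^t$ is a diagonal matrix of difference quotients. By induction, $|x^t-\tilde x^t|$ and $|h^t-\tilde h^t|$ are $O(1)$. This gives $m^t-\tilde m^t\to0$. It also shows that $D^t$ and $\bar D^t$ differ from $\tilde D^t$ by $O(1)$ in Frobenius norm. In particular, $\operatorname{tr}W-\operatorname{tr}\tilde W=o(N)$ for every word $W$.

Let $A$ have bounded norm and be determined by the network without neuron 1. Then
$$\|Av_l\|_\infty=O\big(\sqrt{\log N/N}\big),\qquad v_l^{\mathsf T}Av_{l'}=N^{-1}\operatorname{tr}(A\tilde G_{l+l'+1})+o(1).$$
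The first estimate follows from the sub-Gaussian bound on $\sigma_1$ and a union bound. The second holds because this quadratic form in the independent blocks of $\sigma_1$ has the stated mean and variance $O(1/N)$.

Now let $W^\circ$ be obtained from $\tilde W$ by changing its diagonal factors by $O(1)$ in Frobenius norm. Telescope $(W^\circ-\tilde W)v_{l'}$ so that only factors of $\tilde W$ stand to the right of each difference. The first estimate shows that every term is $o(1)$. Hence
$$v_l^{\mathsf T}W^\circ v_{l'}=N^{-1}\operatorname{tr}(\tilde W\tilde G_{l+l'+1})+o(1). \tag{A2}$$
Splitting $\tilde G$ into its diagonal and off-diagonal parts writes the right side as a sum of two normalized traces of words. Their lengths exceed that of $W$ by at most one.

We claim that $W_{11}\ge-o(1)$ for every word. By exchangeability and boundedness, this implies $N^{-1}\operatorname{tr}W\ge-o(1)$. The claim is immediate for lengths 0 and 1.

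For length $j\ge2$, expand $W_{11}$ over closed walks and cut each walk at its returns to 1. This gives a finite sum of products of bounded factors. Each factor is either a nonnegative diagonal entry or an excursion $v_l^{\mathsf T}W^\circ v_{l'}$ whose inner word has length at most $j-2$. By (A2) and induction, each excursion is at least $-o(1)$. The claim follows.

Finally, $h_1^t=\sigma_1\cdot\tilde M^t+v_0^{\mathsf T}(x^t-\tilde x^t)$. Solving (A1) and using (A2), the coefficient of $x_1^{t'}$ in the last term is
$$N^{-1}\operatorname{tr}\big(\tilde D^{t-1}\tilde J\cdots\tilde J\tilde D^{t'}\tilde G_1\big)+o(1).$$
Let $\Gamma_{tt'}$ be the positive part of this normalized trace. By the claim, taking the positive part changes it by $o(1)$. ∎

*Proof of Lemma 5.* The bound on $\|X\|$ gives $|M^t|\le R$. For fixed $M$ and a fixed unit vector $\omega$, the variables $(\sigma_i\cdot\omega)F(\sigma_i\cdot M)$ are independent and uniformly sub-Gaussian. Their average deviates from its mean by more than $\zeta/10$ with probability at most $2e^{-cN\zeta^2}$.

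Take a union bound over a $1/2$-net of unit vectors and a $\sqrt\alpha$-net of the ball of radius $R$. There are at most $(C'/\sqrt\alpha)^{np}$ pairs. The empirical map and $\hat\Psi$ are uniformly Lipschitz. If the constant in $\zeta$ is large enough, then with high probability
$$\sup_{|M|\le R}\Big|\frac1N\sum_i\sigma_iF(\sigma_i\cdot M)-\hat\Psi(M)\Big|\le\zeta/2 .$$

Since $h_i^t=\sigma_i\cdot M^t-(np/N)x_i^t$, the absence of self-coupling contributes only $O(\alpha)$. This proves the analog recursion at all times.

The same net of unit vectors handles $M^0$. It also handles the sampling error of binary neurons at each fixed time. Given the past, the projection of that error on $\omega$ is sub-Gaussian with variance proxy $R^2/N$, by Hoeffding's inequality. ∎

## Appendix B

We prove Theorem 4. As $b_d\to0$, the law of $\xi$ tends to the uniform law, uniformly in the other $b_k$. We first study the limiting map $\Psi_0$.

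**An invariant ball.** Let $\mathcal B=\{m:\beta^2|m|^2\le1/3\}$. Bessel's inequality and the concavity of $x\mapsto\tanh^2\sqrt x$ give
$$|\Psi_0(m)|^2\le\mathbb E\tanh^2(\beta\xi\cdot m)\le\tanh^2(\beta|m|).$$
At $x^2=1/3$ we have $\tanh x\le x(1-x^2/3+2x^4/15)=122x/135<x/1.1$. Thus $\Psi_0$ maps $\mathcal B$ into its interior.

**A scalar inequality.** Let $Z$ be symmetric and put $g(x)=\mathbb E\tanh(x+Z)$. We claim that
$$xg'(x)<g(x)\qquad\text{if }x>0\text{ and }x^2/2+\mathbb EZ^2\le1/3. \tag{B1}$$
Put $u=\tanh x$, $v=\tanh Z$ and $w=(1-v^2)/(1-u^2v^2)$. Symmetrization gives $g=u\,\mathbb Ew$, and
$$g'=(1-u^2)\,\mathbb E\Big[w\Big(1+\frac{2u^2v^2}{1-u^2v^2}\Big)\Big]\le\mathbb E[w(1-u^2+2u^2v^2)]\le(1-u^2+2u^2\mathbb Ev^2)\,\mathbb Ew .$$
The last step holds because $w$ decreases in $v^2$. Since $\mathbb Ev^2\le1/3-u^2/2$, we get $g'\le(1-z)\mathbb Ew$, where $z=u^2/3+u^4$. Since $u^2\le2/3$,
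$$\frac xu\le1+\frac{u^2}3+\frac{u^4}{5(1-u^2)}\le1+z .$$
Therefore $xg'/g\le1-z^2<1$. In particular, $g(x)/x$ decreases strictly on the range in (B1).

**The largest overlaps win.** Let $m\in\mathcal B$ be nonnegative, and suppose $m_\mu>m_\nu$. Take $Z=\beta\sum_{j\ne\mu,\nu}\xi_jm_j$. Then
$$\Psi_0(m)_\mu\pm\Psi_0(m)_\nu=g(\beta(m_\mu\pm m_\nu)).$$
By (B1), the ratio $m_\nu/m_\mu$ decreases strictly under $\Psi_0$, unless it is zero, in which case it stays zero.

On the ray $\{a\mathbf 1_{T_k}:a>0\}$, the map is increasing, concave and bounded, with initial slope $\beta>1$. It has a unique fixed point $\eta_0^k=a_k\mathbf 1_{T_k}$. This point attracts the ray and lies in the interior of $\mathcal B$.

Take any orbit starting in $V_k\cap\mathcal K\cap\mathcal B$ with $c_k>0$. It stays away from zero, because zero is repelling and $m\cdot\Psi_0(m)>0$ for $m\ne0$. The ratios $m_\nu/m_*$ for $\nu\notin T_k$ are less than one and nonincreasing. At any limit point they are unchanged by $\Psi_0$, so they vanish. The limit set is thus a compact invariant subset of the ray, and the orbit converges to $\eta^k_0$.

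**Linear stability.** The eigenvalue at $\eta_0^k$ along the ray is less than one by concavity. On vectors supported outside $T_k$, the Jacobian is multiplication by $\beta g'(\beta a_k)$, where $Z$ now sums over all but one of the leaves of $T_k$. Since $g(\beta a_k)=a_k$, this number is less than one by (B1).

For $k<d$, let $Z$ instead sum over all but two of the leaves of $T_k$. Then $g(2\beta a_k)=2a_k$. Every vector supported on $T_k$ with zero sum has the same eigenvalue,
$$\beta g'(0)>\beta\,\frac{g(2\beta a_k)}{2\beta a_k}=1. \tag{B2}$$

**Small positive $b_d$.** The map $\Psi$ tends to $\Psi_0$ in $C^2$ on bounded sets. It preserves $\mathcal K$ and the spaces $V_k$, and for small $b_d$ it preserves $\mathcal B$. Each $\eta_0^k$ therefore continues to a fixed point $\eta^k\in V_k$ at which $H$ has norm less than one on $V_k$. It attracts the point $\eta_0^k\in\mathcal K$, so it belongs to $\mathcal K$. This is condition 1. Condition 2 follows from (B2) and from $\beta>1$.

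The local estimates (4) hold uniformly for small $b_d$. Hence there is a fixed $\theta_1>0$ such that every orbit in condition 3 enters the compact set
$$\{m\in V_k\cap\mathcal K\cap\mathcal B:\ c_k\ge\theta_1\}.$$
This set lies in the basin of $\eta_0^k$ under $\Psi_0$. A fixed iterate of $\Psi_0$ maps it well inside a neighborhood in $V_k$ on which both maps contract. The same iterate of $\Psi$ does so for small $b_d$. This proves condition 3.

By (B2), all the ratios $\Lambda_{k-1}(\eta^{j-1})/\Lambda_k(\eta^{j-1})$ with $j<k$ tend to one as $b_d\to0$. For $j=0$ this follows from $B\to I$. Equation (3) then gives $u_d/u_0\to1$.

**Permanent retrieval.** As $b_d\to0$, the norm of the Jacobian of $\hat\Psi$ at $(\eta^d,0)$ is at most
$$\lambda_0\max_\xi F'(\xi\cdot\eta^d)\longrightarrow F'(a_d)<1 .$$
This Jacobian is Lipschitz in $M$, uniformly in $N$, by the sub-Gaussian moment bounds. So $\hat\Psi$ contracts a ball of fixed radius around $(\eta^d,0)$.

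By Theorem 3 the network comes arbitrarily close to this point before time $U\ell$, once $\varepsilon$ is small. By Lemma 5 the analog network stays close forever. The fields $h_i^t$ are then close to $\xi_i^1\cdot\eta^d$ in mean square over $i$. For small $b_d$, the latter have the signs of the target bits and modulus at least $a_d/2$. This completes the proof. ∎
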